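# Sine Statistics of Wigner's Infinite Bordered Matrices with Wide Borders at Strong Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random operator $H=D+h$ on $\ell^2(\mathbb Z)$, where $D$ is diagonal with $D_{jj}=j$. The array $h$ has independent centered entries, identically distributed along each diagonal. Its off-diagonal variances are $n\,s(|j-k|)$ with $s$ nonincreasing, and all moments of $h_{jk}/\sqrt n$ are bounded. For GUE entries the spectrum is a dilatation of the noncolliding Brownian motion with drift coefficients $\mathbb Z$ at time $1/n$. We prove that there is $\delta>0$ such that, if $s$ is bounded below on $[0,n^{1-\delta}]$, the eigenvalues converge to the sine process of the GOE or GUE as $n\to\infty$. Under the same assumptions, every eigenvector in a bounded energy window is asymptotically distributed according to the strength function. The results apply to Wigner's bordered matrices of 1955, with entries $\pm v$, when $v\to\infty$ and the border has width at least $v^{2-2\delta}$.

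## 1 Introduction

Let $D$ be the infinite diagonal matrix with $D_{jj}=j$, $j\in\mathbb Z$. Let $B(t)$ be an infinite Hermitian-matrix-valued Brownian motion with $\mathbf E|B_{jk}(t)|^2=t$. The eigenvalues of the restriction of $tD+B(t)$ to $\Lambda_N=\{-N,\dots,N\}$ form the noncolliding Brownian motion started from the origin with drift coefficients $-N,\dots,N$.

Katori [K] proved that the dilatation of this process by $1/t$ is equivalent to the driftless process, started from the drift coefficients and observed at time $1/t$. At a single time, this reciprocal time relation corresponds to the matrix identity
$$t^{-1}\,(tD+B(t))\overset{\rm(law)}{=}D+B(n),\qquad n=1/t.\tag{1.1}$$
The limit $N\to\infty$ gives a determinantal process $\Xi(t)$, whose kernel is expressed by a Jacobi theta function. At equal times, Corollary 2.5 of [K] gives
$$\frac1t\circ\Xi(t)\Longrightarrow{\rm Sine}_2\qquad\text{as }t\to0,\tag{1.2}$$
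where $\circ$ denotes dilatation. The corresponding relaxation of the Dyson model from $\mathbb Z$ goes back to Johansson [J] and to Katori and Tanemura [KT]. Assiotis and Li [AL] recently extended it to symmetric configurations of power-law growth. These proofs use the determinantal structure, and hence complex Gaussian entries of equal variance.

The right-hand side of (1.1) is a solvable version of a much older model. In the paper in which the semicircle law first appeared, Wigner [W] studied the real symmetric matrices
$$H_{jk}=j\,\delta_{jk}\pm v\,\mathbf 1(0<|j-k|\le b),\qquad j,k\in\mathbb Z,\tag{1.3}$$
with independent symmetric signs. He analyzed the *strength function*, that is, the averaged spectral measure of a basis vector. The local eigenvalue statistics of (1.3) have been studied in physics [FLW, CCGI], but we know of no proof that they are those of the GOE.

Here we prove this for $v\to\infty$ and $b\ge v^{2-2\delta}$, where $\delta>0$ is an absolute constant (Corollary 2.4). More generally, we show that (1.2) persists for real symmetry, non-Gaussian entries and wide monotone variance profiles, under conditions (H1)–(H3) and (2.2) below (Theorem 2.2). Under the same conditions the strength function describes individual eigenvectors (Theorem 2.3).

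**Remark 1.** Put $n=v^2$. The strength function of (1.3) is close to a Lorentzian of width of order $n$ for $b\gg n$, and to a semicircle of width of order $\sqrt{nb}$ for $b\ll n$. Wigner's scaling limit keeps $n/b$ fixed. Our range contains the Lorentzian regime, every fixed value of $n/b$, and a part of the semicircle regime in which eigenvectors extend over polynomially many bandwidths. GOE statistics are predicted for all $b\gg n^{1/3}$ [FLW, CCGI]. Our $\delta$ is small, and we do not settle the remaining range.

**Remark 2.** Bulk universality is known for Wigner matrices with a diagonal deformation of comparable norm [LSSY] and for mean-field variance profiles [AEK2]. Rosenzweig–Porter-type models are studied in [SW, CEH]. For band matrices, universality was first obtained for bandwidths proportional to the dimension [BEYY], and it is now known for far narrower bands than ours [YY, ER]. In those band models the diagonal of the resolvent is approximated by one explicit scalar. In (1.3) it is governed by a nonlinear equation on an unbounded set, whose solution is nearly real at most sites.

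The proof relies on two features of the lattice $\mathbb Z$. The first is a sum rule of Friedel type, (A.5). It excludes deep valleys in the strength function and so gives a polynomial spectral gap. The second is the exact covariance of $H$ under integer shifts. It turns equidistribution of most eigenvectors into equidistribution at a fixed energy.

The other ingredients are adapted from earlier work. The local law follows the Schur complement method [BK], and the equation for $|G_{jk}|^2$ comes from [EKYY]. Inserting a small Gaussian component follows [BY], and the use of equidistribution for this purpose follows [XYYY]. The final step is the relaxation theorem of [LSY].

Section 2 contains the definitions and statements, and Section 3 their proofs. The self-consistent equation is analyzed in Appendix A, and the infinite operator is constructed in Appendix B.

## 2 Preliminaries and Main Results

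Fix $\beta\in\{1,2\}$ and constants $C_p$, $p\in\mathbb N$. A Hermitian array $h=(h_{jk})_{j,k\in\mathbb Z}$ is called *admissible*, with coupling $n\ge1$ and profile $s$, if the following conditions hold.

**(H1)** The $h_{jk}$, $j\le k$, are independent and centered, and their laws depend only on $k-j$. They are real if $\beta=1$. If $\beta=2$, then $\mathbf Eh_{jk}^2=0$ for $j<k$.

**(H2)** $\mathbf E|h_{jk}|^2=n\,s(|j-k|)$ for $j\ne k$, where $s:\{0,1,\dots\}\to[0,1]$ is nonincreasing.

**(H3)** $\mathbf E|h_{jk}|^p\le C_pn^{p/2}$ for all $j,k,p$.

The diagonal entries may vanish. We put $S_{jk}=n\,s(|j-k|)$ for all $j,k$. For finite $I\subset\mathbb Z$, let $H_I$ be the restriction of $D+h$ to $I$. Let $G_I(z)=(H_I-z)^{-1}$, extended by zero to $\ell^2(\mathbb Z)$.

If $s$ is not summable, the rows of $h$ need not belong to $\ell^2$. The operator is therefore defined as a limit.

**Proposition 2.1.** *For every admissible $h$ there is almost surely a self-adjoint operator $H$ on $\ell^2(\mathbb Z)$ such that $G_{\Lambda_N}(z)\to(H-z)^{-1}$ in Hilbert–Schmidt norm for all nonreal $z$. Conjugation by the shift $e_j\mapsto e_{j+m}$ turns $H$ into an operator with the law of $H-m$.*

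For (1.3), $h$ is bounded and finitely supported vectors form a core, so $H$ is the usual operator sum.

Let $\lambda_\alpha,\psi_\alpha$ be the eigenvalues and orthonormal eigenvectors of $H$, and define
$$p_j=\mathbf E\sum_{\lambda_\alpha\in[0,1)}|\psi_\alpha(j)|^2=\mathbf E\langle e_0,\mathbf 1_{[-j,1-j)}(H)e_0\rangle.\tag{2.1}$$
The second equality follows from shift covariance. Thus $(p_j)$ is the strength function in unit bins, and $\sum_jp_j=1$. In particular, the mean number of eigenvalues in each $[m,m+1)$ is one.

We write ${\rm Sine}_1$ and ${\rm Sine}_2$ for the bulk limits of the GOE and GUE with density one. Point processes carry the vague topology. Our main result is the following.

**Theorem 2.2.** *There is an absolute constant $\delta>0$ with the following property. Fix $\beta$, $(C_p)$ and $\kappa>0$. Consider a sequence of admissible arrays with $n\to\infty$ and*
$$s(r)\ge\kappa\qquad\text{for }0\le r\le n^{1-\delta}.\tag{2.2}$$
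*Then, for arbitrary real numbers $E_n$,*
$$\sum_\alpha\delta_{\lambda_\alpha-E_n}\Longrightarrow{\rm Sine}_\beta .$$

Both the profile and the entry laws may depend on $n$, and the energy is not averaged.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, for every fixed $L$,*
$$\max_{|\lambda_\alpha|\le L}\ \sup_{m\in\mathbb Z}\Big|\sum_{j\le m}\big(|\psi_\alpha(j)|^2-p_j\big)\Big|\to0\qquad\text{in probability}.$$
*Moreover, the mass that $(p_j)$ gives to an interval of length $o(n^{1-\delta/2})$ tends to zero, uniformly in its position.*

Taking $n=v^2$ and $s(r)=\mathbf 1(r\le b)$ gives the result for Wigner's model.

**Corollary 2.4.** *If $v\to\infty$ and $b\ge v^{2-2\delta}$, the eigenvalues of (1.3) converge to ${\rm Sine}_1$, and its eigenvectors satisfy Theorem 2.3.*

Taking $n=1/t$ gives an extension of (1.2).

**Corollary 2.5.** *Let $w$ be admissible with coupling $1$ and $\inf s>0$. For $0<t\le1$, let $\Xi(t)$ be the limit as $N\to\infty$ of the eigenvalue configuration of $tD+\sqrt t\,w$ on $\Lambda_N$. Then $(1/t)\circ\Xi(t)\Longrightarrow{\rm Sine}_\beta$ as $t\to0$.*

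## 3 Proofs of Theorems

### 3.1 Notation and auxiliary results

Assume the hypotheses of Theorem 2.2, and put
$$q=n^\delta,\qquad \ell=\lfloor n/q\rfloor,\qquad N=\lfloor n^{150}\rfloor,\qquad\Lambda=\Lambda_N .$$
We write $A\lesssim B$ if $|A|\le q^CB$ for large $n$, where $C$ is an absolute constant. How large $n$ must be may depend on $\delta,\kappa,(C_p)$, so constants and powers of $\log n$ are absorbed. Only finitely many exponents $C$ occur, and none depends on $\delta$. We take $\delta$ so small that every $q^C$ is negligible against the fixed powers of $n$ below.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec B$ if $X\lesssim B$ w.h.p., uniformly in the indices. The finite-volume variables whose expectations we take have polynomially bounded moments, so such bounds pass to expectations.

Proposition 2.1 and the next lemma are proved in Appendix B.

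**Lemma 3.1.** *For integers $|m|\le N^{0.7}$, w.h.p.*
$$\|G_{\Lambda+m}(z)-(H-z)^{-1}\|_{\rm HS}\le n^{-10}\qquad\text{for all }|z|\le n\text{ with }\operatorname{Im}z\ge1.$$

For $\eta\ge1$ the equation
$$1/M_j=j-i\eta-(SM)_j,\qquad j\in\Lambda,\tag{3.1}$$
has a unique solution with $v_j:=\operatorname{Im}M_j>0$ [AEK1, Theorem 2.1]. Uniqueness gives $M_{-j}=-\overline{M_j}$. We identify vectors with diagonal matrices and set
$$F=|M|S|M|,\qquad U=M^2/|M|^2,\qquad f=v/|M|.$$
The imaginary part of (3.1) is
$$(1-F)f=\eta|M|.\tag{3.2}$$
The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $\omega_j(\eta)=(|j|+n+\eta)^{-1}$.*

*(i) $\omega_j(\eta)\lesssim|M_j|\lesssim\omega_j(\eta)$, $\ v_j\lesssim(n+\eta)\omega_j(\eta)^2$, and $|M_j|\le C_\kappa(n\ell)^{-1/2}$.*

*(ii) $\|(1-UF)^{-1}\|\lesssim1$ and $\|(1-SM^2)^{-1}\|_{\ell^\infty\to\ell^\infty}\lesssim1$.*

*(iii) For $\eta=1$, we have $v_j\gtrsim1/n$ when $|j|\le c_\kappa\ell$, and $\|x\|^2\lesssim\langle x,(1-F)x\rangle$ for all $x\perp f$.*

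By (ii) and the implicit function theorem, $M$ depends smoothly on $\eta$ and $S$. Differentiating (3.1) gives $(1-SM^2)(\dot M/M^2)=i\dot\eta+\dot SM$. Hence
$$\dot M_j\lesssim\omega_j(\eta)^2\big(|\dot\eta|+\|\dot SM\|_\infty\big).\tag{3.3}$$

In the rest of this section $M,v,F,U,f$ refer to $\eta=1$, unless $\eta$ is indicated. We put
$$\omega_j=(|j|+n)^{-1},\qquad\sigma=\sum_jv_j,\qquad\mu_j=v_j/\sigma,\qquad G=G_\Lambda,\qquad R=G(i).$$
Note that $1\lesssim\sigma\lesssim1$, $\sum_j\omega_j^2\lesssim1/n$ and $\sum_{j\in\Lambda}\omega_j\lesssim1$.

We use the following theorem of Landon, Sosoe and Yau.

**Theorem A** ([LSY, Theorem 2.2]). *Let $V$ be a deterministic real symmetric (respectively Hermitian) matrix of size $\mathsf N$ with $\|V\|\le\mathsf N^C$. Suppose that*
$$c\le\mathsf N^{-1}\operatorname{Im}\operatorname{Tr}(V-E-i\eta)^{-1}\le C\qquad\text{for }|E|\le\mathsf G,\ \mathsf g\le\eta\le10.$$
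*Suppose also that $\mathsf g\ge\mathsf N^{-1+\varepsilon}$, $\mathsf G\le\mathsf N^{-\varepsilon}$ and $\mathsf N^\varepsilon\mathsf g\le t\le\mathsf N^{-\varepsilon}\mathsf G^2$ for a fixed $\varepsilon>0$. Add to $V$ a GOE (respectively GUE) matrix with off-diagonal variance $t/\mathsf N$. Let $\rho_t$ be the density of the free convolution of the spectral distribution of $V$ with the semicircle law of variance $t$. Then the correlation functions of the eigenvalues multiplied by $\mathsf N\rho_t(0)$ converge to those of ${\rm Sine}_\beta$, against smooth compactly supported test functions.*

### 3.2 The local law

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for $q^{C_0}\le\eta\le\sqrt n$,*
$$G_{jk}(i\eta)-\delta_{jk}M_j\prec n\omega_j\omega_k\,\eta^{-1/2},\qquad\|G(i\eta)e_j\|^2\prec n\omega_j^2/\eta.\tag{3.4}$$
*Furthermore,*
$$\|Re_j\|^2\prec n\omega_j^2,\qquad R_{jk}\prec\sqrt{\omega_j\omega_k}.\tag{3.5}$$

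*Proof.* Write $G=G(i\eta)$, and let superscripts denote removed sites. We have $\|Ge_j\|^2=\|G^*e_j\|^2=\operatorname{Im}G_{jj}/\eta$ and
$$G-G^{(j)}=Ge_je_j^*G/G_{jj}.\tag{3.6}$$
Thus removing a site changes the resolvent by at most $1/\eta$ in trace norm. The Schur complement formulas are
$$\frac1{G_{jj}}=j+h_{jj}-i\eta-\sum_{l,m}h_{jl}G^{(j)}_{lm}h_{mj},$$
$$G_{jk}=-G_{jj}G^{(j)}_{kk}\Big(h_{jk}-\sum_{l,m}h_{jl}G^{(jk)}_{lm}h_{mk}\Big),\qquad j\ne k.$$

By (H3) and the moment inequalities for quadratic forms in independent variables (see [BK, Section 3]), each form is w.h.p. within $qn$ times the Hilbert–Schmidt norm of its matrix from its conditional mean. Put
$$(SG)_j=\sum_kS_{jk}G_{kk},\qquad\Theta=q(\sqrt n+n\|G\|_{\rm HS}+n/\eta).$$
Then w.h.p., for all $j\neq k$, both $1/G_{kk}$ and $1/G^{(j)}_{kk}$ equal
$$k-i\eta-(SG)_k+O(\Theta),\tag{3.7}$$
and $|G_{jk}|\le C\Theta|G_{jj}G_{kk}^{(j)}|$. The forms have polynomially bounded derivatives in $\eta$. A union bound over a fine grid therefore makes these estimates simultaneous for $\eta\in[1,N^2]$.

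Let $d_j=1/M_j(\eta)-1/G_{jj}$. Suppose that $\|d\|_\infty\le nq^{-C_1}$, with $C_1$ a large absolute constant. Then
$$G_{jj}=M_j(\eta)+M_j(\eta)^2d_j+O\big(|M_j(\eta)|^3|d_j|^2\big).$$
In particular $\eta\|G\|_{\rm HS}^2=\operatorname{Im}\operatorname{Tr}G\lesssim1$, so $\Theta\lesssim n\Psi$ with $\Psi=\eta^{-1/2}+n^{-1/2}$. Subtracting (3.7) from (3.1) gives
$$\|(1-SM(\eta)^2)d\|_\infty\lesssim n\Psi+\|d\|_\infty^2/n.$$
By Lemma 3.2(ii) and the choice of $C_1$, it follows that $\|d\|_\infty\lesssim n\Psi$.

For $\eta\ge q^{C_0}$ with $C_0$ large, this strictly improves the assumed bound. The assumed bound holds at $\eta=N^2$ by (3.7). By continuity, $\|d\|_\infty\lesssim n\Psi$ throughout $[q^{C_0},N^2]$. Equation (3.7) now gives $G_{kk}^{(j)}\prec\omega_k$, and hence the off-diagonal estimate. For $\eta\le\sqrt n$, (3.3) allows us to replace $M(\eta)$ by $M$. This proves (3.4).

For (3.5), take $\eta=q^{C_0}$ and use $\|Re_j\|\le\eta\|Ge_j\|$ and $R=G+i(1-\eta)RG$. ∎

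### 3.3 Equidistribution at a fixed energy

Call a deterministic sequence $a:\mathbb Z\to\mathbb C$ *balanced* if
$$\|a\|_\infty+\sum_j|a_{j+1}-a_j|\lesssim1,\qquad\sum_j\mu_ja_j\lesssim n^{-1/2}.$$
Let $\mathcal A$ be the set of matrices $\varphi(H_\Lambda)$ with $\varphi$ deterministic and $|\varphi(x)|\le(1+x^2)^{-1}$.

**Lemma 3.4.** *For balanced $a$ and $A\in\mathcal A$,*
$$\mathbf E\|RaR\|_{\rm HS}\lesssim n^{-1/8},\qquad\mathbf E|\operatorname{Tr}Aa|\lesssim n^{-1/12}.$$

*Proof.* Since $\|R\|_{\rm HS}\prec1$, we may assume that $a$ is real and $\sum_j\mu_ja_j=0$.

*Step 1: a mesoscopic window.* Let $\eta=\lfloor\sqrt n\rfloor$ and $G=G(i\eta)$. For $j\ne k$,
$$G_{jk}=-G_{jj}\xi,\qquad\xi=\sum_lh_{jl}G^{(j)}_{lk},\qquad\mathbf E|\xi|^2=\sum_lS_{jl}\,\mathbf E|G^{(j)}_{lk}|^2.$$
By (3.4), $\xi\prec n\omega_k\eta^{-1/2}$ and $G_{jj}/M_j-1\prec\eta^{-1/2}$. By (3.6),
$$\|(G-G^{(j)})e_k\|\prec\sqrt n\,\omega_k/\eta,\qquad\text{while}\qquad\|Ge_k\|\prec\sqrt{n/\eta}\,\omega_k.$$
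Therefore
$$\mathbf E|G_{jk}|^2-|M_j|^2\sum_lS_{jl}\,\mathbf E|G_{lk}|^2\lesssim n^2\omega_j^2\omega_k^2\,\eta^{-3/2}.\tag{3.8}$$
For $j=k$ the left-hand side is $\lesssim\omega_j^2$. Using also $G_{kj}=-G_{jj}\sum_lG^{(j)}_{kl}h_{lj}$, we obtain the same estimates with $|G_{jk}|^2$, $|G_{lk}|^2$, $|M_j|^2$ replaced by $G_{jk}G_{kj}$, $G_{lk}G_{kl}$, $M_j^2$.

Define
$$X^+_{jk}=\frac{\mathbf E|G_{jk}|^2}{|M_jM_k|},\qquad X^-_{jk}=\frac{\mathbf E\,G_{jk}G_{kj}}{|M_jM_k|}.$$
Estimating off-diagonal parts in Hilbert–Schmidt norm gives
$$\|(1-F)X^+\|+\|(1-UF)X^-\|\lesssim n^{1/4},\qquad\|X^+\|\lesssim n^{1/2}.$$

The vector $y=|M|a$ satisfies $y\perp f$ and $\|y\|^2\lesssim1/n$. Lemma 3.2(ii) gives $\langle y,X^-y\rangle\lesssim n^{-3/4}$. By Lemma 3.2(iii), there are $x\perp f$ and a scalar $c$ with
$$(1-F)x=y+cf,\qquad\|x\|\lesssim\|y\|.$$
By (3.2), $\|cf\|\le\|x\|\,\|M\|_{\ell^2}/\|f\|\lesssim\|y\|/n$. Hence $\langle y,X^+y\rangle\lesssim n^{-3/4}$ as well. Consequently
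$$\eta^2\,\mathbf E\|GaG\|_{\rm HS}^2=\mathbf E\operatorname{Tr}(\operatorname{Im}G\,a\operatorname{Im}G\,a)=\tfrac12\operatorname{Re}\langle y,(X^+-X^-)y\rangle\lesssim n^{-3/4}.$$

*Step 2: shifts.* For real $\lambda,\lambda'$,
$$\sum_{m=0}^{\eta-1}\frac1{(1+(\lambda-m)^2)(1+(\lambda'-m)^2)}\le\frac{C\eta^4}{(\lambda^2+\eta^2)(\lambda'^2+\eta^2)}.$$
Expanding in eigenvectors and using Step 1, we get
$$\frac1\eta\sum_{m=0}^{\eta-1}\mathbf E\|G(m+i)\,a\,G(m+i)\|_{\rm HS}^2\lesssim n^{-1/4}.$$

Put $\phi(z,a)=\mathbf E\min(1,\|G(z)aG(z)\|_{\rm HS})$. Some $0\le m<\eta$ then satisfies $\phi(m+i,a)\lesssim n^{-1/8}$. Lemma 3.1 and the shift covariance of $H$ give
$$\phi(m+i,a)=\phi(i,a_{\cdot+m})+O(n^{-9}).$$
Also, by (3.5),
$$\|R(a-a_{\cdot+m})R\|_{\rm HS}\le\sum_j|a_j-a_{j+m}|\,\|Re_j\|^2\prec m/n.$$
Thus $\phi(i,a)\lesssim n^{-1/8}$. Since $\|RaR\|_{\rm HS}\prec1$, the first assertion follows.

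*Step 3: traces.* Let $L=n^{1/12}$. By (3.4), $\operatorname{Tr}(H_\Lambda^2+L^2)^{-1}\prec1/L$. The eigenvalues outside $[-L,L]$ therefore contribute $\prec1/L$ to $\operatorname{Tr}Aa$, and the number of eigenvalues inside is $\prec L$. By the Cauchy–Schwarz inequality, the latter contribute $\prec\sqrt L\,\|RaR\|_{\rm HS}$. This proves the second assertion. ∎

### 3.4 Inserting a Gaussian component

Let $W$ be an independent infinite GOE or GUE array with off-diagonal variance one. Put
$$c_*^{-1}=\sum_{j,k}\mu_j\mu_k\,s(|j-k|),\qquad u_{jk}=1-c_*s(|j-k|),\qquad T=n^{1/40}.$$
Then $1\le c_*\lesssim1$ by Lemma 3.2(iii), and $\sum_{j,k}\mu_ju_{jk}\mu_k=0$. For $0\le\theta\le T$ define
$$h^\theta=\gamma_\theta h+\sqrt\theta\,W,\qquad\gamma_\theta^2=1-c_*\theta/n.$$
This array has variance matrix $S+\theta u$. It is admissible with uniform moment constants and satisfies (2.2) with $\kappa/2$. All preceding lemmas therefore apply to it, uniformly in $\theta$.

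**Lemma 3.5.** *Let $Q$ be a fixed real-valued function which is a polynomial in $(x-i)^{-1}$ and $(x+i)^{-1}$ with all terms of degree at least two. Let $\Phi(\cdot)=\exp(i\operatorname{Tr}Q(\cdot))$. Then $\mathbf E\Phi(H^T_\Lambda)-\mathbf E\Phi(H^0_\Lambda)\to0$.*

*Proof.* Fix $\theta$, and let $R,M,\mu$ now refer to $h^\theta$. By (3.3), $M$ has moved by $\lesssim\theta/n$ in $\ell^1$. Hence
$$\sum_{j,k}\mu_ju_{jk}\mu_k\lesssim n^{-1/2}.\tag{3.9}$$

By (3.5), every nonconstant monomial $A$ in $R,R^*$ satisfies $A_{jk}\prec\sqrt{\omega_j\omega_k}$. A derivative of $\Phi$ of order $r\le3$ in the $(j,k)$ entry is $\Phi$ times a sum of products of $r$ such entries, in which each of $j,k$ occurs $r$ times. It is therefore $\prec(\omega_j\omega_k)^{r/2}$.

These bounds persist when that entry is changed by any $x\lesssim\sqrt n$. Indeed, let $\Gamma,\Gamma'$ be the values of $\max_{l,m}|R_{lm}|/\sqrt{\omega_l\omega_m}$ before and after the change. The resolvent identity gives $\Gamma'\le\Gamma+2|x|n^{-1}\Gamma\Gamma'$, so $\Gamma'\le2\Gamma$ w.h.p. The identity $\|Re_l\|^2=\operatorname{Im}R_{ll}$ then controls the higher monomials.

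Regard $x=\gamma_\theta h_{jk}$, $j<k$, as a vector in $\mathbb R^\beta$, with Laplacian $\Delta_{jk}$. Taylor expansion at $x=0$ gives
$$\mathbf E[x\cdot\nabla\Phi]-\beta^{-1}\mathbf E|x|^2\,\mathbf E\Delta_{jk}\Phi\lesssim n^{3/2}(\omega_j\omega_k)^{3/2}.$$
The diagonal entries are expanded in the same way, and $W$ is treated by Gaussian integration by parts. We have $\dot\gamma_\theta/\gamma_\theta\lesssim1/n$, and both $\sum_{j,k}(\omega_j\omega_k)^{3/2}$ and $\sum_j\omega_j^2$ are $\lesssim1/n$. Thus
$$\frac d{d\theta}\mathbf E\Phi-\frac1{2\beta}\sum_{j<k}u_{jk}\,\mathbf E\Delta_{jk}\Phi\lesssim n^{-1/2}.\tag{3.10}$$

The quotient $\Delta_{jk}\Phi/\Phi$ is a fixed linear combination of terms $A_{jj}B_{kk}+A_{kk}B_{jj}$ and $A_{jk}B_{kj}+A_{kj}B_{jk}$. Here $A,B$ are monomials in $R,R^*$ with $\deg A\ge2$ and $\deg B\ge1$. For $\beta=1$ this uses that the monomials are symmetric matrices. Terms with $j=k$ can be added at a cost $\lesssim1/n$. Since $T=n^{1/40}$, it suffices to prove
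$$\mathbf E\Big|\sum_{j,k}u_{jk}A_{jj}B_{kk}\Big|+\mathbf E\Big|\sum_{j,k}u_{jk}A_{jk}B_{kj}\Big|\lesssim n^{-1/36}.\tag{3.11}$$

Note that $A\in\mathcal A$, so $A_{jk}\prec n\omega_j\omega_k$. Write
$$u_{jk}=a^{(j)}_k+\bar u_j,\qquad\bar u_j=\sum_ku_{jk}\mu_k.$$
By the monotonicity of $s$ and (3.9), the sequences $a^{(j)}$ and $\bar u$ are balanced.

Suppose first that $B\in\mathcal A$. The two sums in (3.11) equal
$$\sum_jA_{jj}\operatorname{Tr}(Ba^{(j)})+\operatorname{Tr}(A\bar u)\operatorname{Tr}B\qquad\text{and}\qquad\sum_j(Aa^{(j)}B)_{jj}+\operatorname{Tr}(AB\bar u).$$
We have $|(AaB)_{jj}|\le\|Re_j\|^2\|RaR\|_{\rm HS}$ and $\sum_jn\omega_j^2\lesssim1$. Lemma 3.4 therefore bounds the left-hand side of (3.11) by $\lesssim n^{-1/12}$.

It remains to treat $B=R$, the case $R^*$ being its conjugate. With $\eta=n^{1/18}$, write
$$R=i(1-\eta)RG(i\eta)+\big(G(i\eta)-M\big)+M.$$
The first term belongs to $\eta\mathcal A$ and contributes $\lesssim\eta n^{-1/12}=n^{-1/36}$. By (3.4), the second contributes $\lesssim\eta^{-1/2}=n^{-1/36}$.

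The diagonal matrix $M$ contributes $\lesssim1/n$ to the second sum in (3.11). To the first sum it contributes $\operatorname{Tr}Aa$, where $a_j=\sum_ku_{jk}M_k$. The supremum and total variation of $a$ are $\lesssim\sum_k|M_k|\lesssim1$. Since $\bar u$ is even and $\operatorname{Re}M$ is odd, (3.9) gives
$$\sum_j\mu_ja_j=i\sum_k\bar u_kv_k\lesssim n^{-1/2}.$$
Thus $a$ is balanced, and Lemma 3.4 completes the proof of (3.11). ∎

### 3.5 Completion of the proofs

**Lemma 3.6.** *Let $\rho(z)=\operatorname{Im}\operatorname{Tr}G_\Lambda(z)$ and $\eta_*=n^{1/100}$. Then $\sigma\to\pi$. With probability tending to one, uniformly in $|E|\le N^{2/3}$,*
$$\rho(E+i\eta)=\pi+o(1)\qquad\text{for }\eta_*\le\eta\le N^{0.62},$$
*and $\rho(E+i\eta)$ lies between two positive constants for $\eta_*\le\eta\le10|\Lambda|$.*

*Proof.* By [L], $\mathbf E\|h_\Lambda\|\le C\sqrt{nN}$, so $\|h_\Lambda\|\le N^{0.6}$ with probability tending to one. Weyl's inequality and integration by parts then give
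$$\rho(E+i\eta)=\int_{-N}^N\frac{\eta\,dx}{(x-E)^2+\eta^2}+O(N^{0.6}/\eta).\tag{3.12}$$
This settles the range $\eta\ge N^{0.62}$.

The variable $\rho(m+i\eta_*)$ has the law of $\eta_*\|G_{\Lambda-m}(i\eta_*)\|^2_{\rm HS}$. By Lemmas 3.1 and 3.3, it equals $\sigma+o(1)$ w.h.p., simultaneously for all integers $|m|\le N^{0.7}$. The bound $|\partial_E\log\rho|\le1/\eta_*$ extends this to real $|m|\le N^{0.7}$.

For $\eta_*<\eta\le N^{0.62}$, represent $\rho(E+i\eta)$ as the Poisson integral of $\rho(x+i\eta_*)$. The region $|x|\le N^{0.7}$ contributes $\sigma+o(1)$. Its complement contributes at most $CN^{-0.08}\rho(iN^{0.7}+i\eta_*)=o(1)$. Comparison with (3.12) at $\eta=N^{0.62}$ shows that $\sigma\to\pi$. ∎

*Proof of Theorem 2.2.* By shift covariance, passage to a subsequence, and translation invariance of ${\rm Sine}_\beta$, it suffices to treat $E_n=0$.

Write $H^T_\Lambda=V+\sqrt T\,W_\Lambda$ with $V=(D+\gamma_Th)_\Lambda$. Lemma 3.6 applies to $V$, and we condition on a realization in the event constructed in its proof. With $\mathsf N=|\Lambda|$, Theorem A applies to $V/\mathsf N$ with
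$$\mathsf g=\eta_*/\mathsf N,\qquad\mathsf G=N^{2/3}/\mathsf N,\qquad t=T/\mathsf N.$$

We check that $\rho_t(0)\to1$. Let $m(z)$ be the Stieltjes transform of $\rho_t$ at $z/\mathsf N$. It satisfies
$$m(z)=\operatorname{Tr}(V-\zeta)^{-1},\qquad\zeta=z+Tm(z).$$
Taking imaginary parts gives $\operatorname{Tr}|V-\zeta|^{-2}\le1/T$. By the Cauchy–Schwarz inequality, $|\zeta-z|\le\sqrt{T\mathsf N}$, so $|\zeta|\le N^{0.62}$ for $|z|\le1$.

The function $\operatorname{Tr}|V-E-i\eta|^{-2}$ decreases in $\eta$ and equals $(\pi+o(1))/\eta_*>1/T$ at $\eta=\eta_*$. Hence $\operatorname{Im}\zeta>\eta_*$, and Lemma 3.6 gives $\operatorname{Im}m(z)=\pi+o(1)$. Letting $z\to0$ yields $\rho_t(0)\to1$.

The linear statistics of ${\rm Sine}_\beta$ are determined by their moments. The eigenvalue process of $H^T_\Lambda$ therefore converges in law to ${\rm Sine}_\beta$. This holds along every sequence of such realizations of $V$, and hence unconditionally.

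Let $\varphi\in C_c(\mathbb R)$ be real and let $\varepsilon>0$. The Stone–Weierstrass theorem provides $Q$ as in Lemma 3.5 with $|\varphi-Q|\le\varepsilon(1+x^2)^{-1}$. Since each unit interval contains one eigenvalue on average, $\mathbf E\operatorname{Tr}(1+(H^\theta)^2)^{-1}\le C$. By Lemma 3.1, the corresponding finite-volume traces are tight, and $\operatorname{Tr}Q(H)-\operatorname{Tr}Q(H_\Lambda)\to0$ in probability. Applying Lemma 3.5 and letting $\varepsilon\to0$, we conclude that
$$\mathbf Ee^{i\operatorname{Tr}\varphi(H)}-\mathbf Ee^{i\operatorname{Tr}\varphi(H^T_\Lambda)}\to0.\qquad∎$$

*Proof of Theorem 2.3.* The sequence $a_j=\mathbf 1(j\le m)-\sum_{k\le m}\mu_k$ is balanced. For $|\lambda_\alpha|\le L$,
$$|\langle\psi_\alpha,a\psi_\alpha\rangle|\le(1+L^2)\,\|(H-i)^{-1}a(H-i)^{-1}\|_{\rm HS}.$$
By Lemmas 3.1 and 3.4, the right-hand side tends to zero in probability for every deterministic choice of $m=m_n$.

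Lemmas 3.2(i) and 3.6 give $\max_j\mu_j\le Cn^{-1+\delta/2}$. Using finitely many quantiles of $\mu$ and the monotonicity of distribution functions, we obtain both assertions with $\mu$ in place of $p$.

The number of eigenvalues in $[0,1)$ has mean one and converges in law to a variable of mean one. It is therefore uniformly integrable. Taking expectations in (2.1) now gives $\sup_m|\sum_{j\le m}(p_j-\mu_j)|\to0$. ∎

# Appendices

## A The self-consistent equation

We prove Lemma 3.2. Put $Y_j=\eta+(Sv)_j=-\operatorname{Im}(1/M_j)$, so that $f_j=|M_j|Y_j\le1$. For $x_j=f_ju_j$, equation (3.2) gives
$$\mathcal D(x):=\langle x,(1-F)x\rangle=\frac12\sum_{j,k}S_{jk}v_jv_k|u_j-u_k|^2+\eta\sum_jv_j|u_j|^2.\tag{A.1}$$
Since $F$ has nonnegative entries, it follows that $\|F\|\le1$. Testing with $x=|M|\mathbf 1_I$, for an interval $I\subset\Lambda$, gives
$$n\,s(\operatorname{diam}I)\sum_{j\in I}|M_j|^2\le1.\tag{A.2}$$

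**Size of the solution.** We follow the idea of [AEK1] of combining an $\ell^2$ bound with Hölder continuity. Write $s(r)=\int_0^1\mathbf 1(s(r)>y)\,dy$, and let $d=|j-k|$. The symmetric difference of $\{l:s(|l-j|)>y\}$ and $\{l:s(|l-k|)>y\}$ is covered by four intervals $I$ with $|I|\le d$ and $s(\operatorname{diam}I)>y$. On each, (A.2) gives $\sum_{l\in I}|M_l|\le\sqrt{d/(ny)}$. Integrating in $y$, we obtain
$$|1/M_j-1/M_k-(j-k)|\le8\sqrt{n|j-k|}.\tag{A.3}$$

Apply (A.2) to an interval of diameter $\ell$ with endpoint $j$. With $r=|M_j|^{-2}/n$, (A.3) yields
$$\kappa\sum_{d=1}^\ell(\sqrt r+9\sqrt d)^{-2}\le1.$$
The divergence of the harmonic series forces $r\ge c\ell$. Thus $|M_j|\le C_\kappa(n\ell)^{-1/2}\lesssim1/n$.

By symmetry $1/M_0=-iY_0$, and so $Y_0\ge\max(\eta,c\sqrt{n\ell})$. The quantities $|1/M_j|$ and $|j|+Y_0$ are comparable up to powers of $q$. This follows from (A.3) with $k=0$, together with the bound just proved when $|j|+Y_0\le10^4n$. Consequently
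$$\sum_jv_j\lesssim\sum_j\frac{Y_0+\sqrt{n|j|}}{(|j|+Y_0)^2}\lesssim1,\qquad Y_j\le\eta+n\sum_kv_k\lesssim\eta+n.$$
This proves (i).

If $\eta\ge q^Cn$ with $C$ large, then $\|F\|\le n\|M\|_{\ell^2}^2\le1/2$, and the first bound in (ii) is immediate. Until the last step we therefore assume $\eta\lesssim n$.

Let $J=\{|j|\le c_\kappa\ell\}$ with $c_\kappa\le1/8$ small. By (A.3),
$$Y_j\gtrsim n,\qquad f_j\gtrsim1,\qquad v_j\gtrsim1/n,\qquad|1+U_j|\le1/2\qquad(j\in J).\tag{A.4}$$
Choose a symmetric interval $K$, tiled by translates of $J$ including $J$ itself, such that $|K|\lesssim n$ and $\|F\mathbf 1_{K^c}\|\le1/2$. This is possible because $\|F\mathbf 1_{K^c}\|_{\rm HS}\lesssim(n/|K|)^{1/2}$.

**A sum rule.** Extend $M$ by zero and put $P=SM$. Let $\vartheta_k=\arg M_k\in(0,\pi)$ and $L_k=\log(M_k/M_{k+1})$. Multiply the identity
$$1/M_{k+1}-1/M_k=1-(P_{k+1}-P_k)$$
by $(M_k+M_{k+1})/2$ and sum. For $|j|<N$ this gives
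$$\sum_{k=j}^{N-1}\frac{M_k+M_{k+1}}2=\sum_{k=j}^{N-1}\sinh L_k+\mathcal R_j,\tag{A.5}$$
where
$$\mathcal R_j=\sum_{k>j}\sum_lB_{kl}M_kM_l+\tfrac12M_j(P_{j+1}-P_j)-\tfrac12M_N(P_{N+1}-P_N)$$
and $B_{kl}=\frac12(S_{k+1,l}-S_{k-1,l})$.

The matrix $B$ is antisymmetric, so only $l\le j$ contributes to the double sum. For $l\le j<k$, monotonicity of $s$ gives the telescoping bounds
$$\sum_{k>j}|B_{kl}|\le S_{jl},\qquad\sum_{l\le j}|B_{kl}|\le S_{j+1,k}.$$
Also $|\operatorname{Im}(M_kM_l)|\le\|M\|_\infty(v_k+v_l)$ and $|P_{k+1}-P_k|\le2n\|M\|_\infty\lesssim1$. Using $v_j=|M_j|^2Y_j$ for the second term of $\mathcal R_j$, and $Y_j\ge1$ for the third, we obtain
$$\operatorname{Im}\mathcal R_j\lesssim(Y_j+Y_{j+1})/n.$$

The bound on $P_{k+1}-P_k$ also gives $L_k\lesssim|M_k|$. Moreover $\operatorname{Im}L_k=\vartheta_k-\vartheta_{k+1}$ and $\sin\vartheta_k=f_k$. Hence
$$|\operatorname{Im}\sinh L_k-(\vartheta_k-\vartheta_{k+1})|\le C|L_k|^2(f_k+f_{k+1})\lesssim(v_k+v_{k+1})/n.$$
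Take imaginary parts in (A.5) and absorb these errors into the left-hand side. The result is
$$\sum_{k\ge j}v_k\lesssim\vartheta_j+(Y_j+Y_{j+1})/n.$$

Let $j\ge0$. One of $\vartheta_j$ and $\vartheta_{-j}=\pi-\vartheta_j$ is at most $\pi/2$, and hence at most $\pi f_j/2\lesssim Y_j/n$. Applying the last estimate at the corresponding site, and using that $Y$ is even, gives
$$n\sum_{k\ge j}v_k\lesssim Y_{j-1}+Y_j+Y_{j+1}.$$
For $k\ge j$, monotonicity of $s$ implies $Y_k\le Y_j+n\sum_{l>j}v_l$. Therefore
$$Y_k\lesssim Y_{j-1}+Y_j+Y_{j+1},\qquad0\le j\le k.\tag{A.6}$$

For $j\in K$, condition (2.2) and (i) give $Y_j\gtrsim n^{-1}\sum_{|l-j|\le\ell}Y_l$. If $c_\kappa\ell<j\le k$, averaging (A.6) over the sites in $[j-c_\kappa\ell,j]$ thus yields $Y_k\lesssim Y_j$. For $j\in J$ the same bound follows from (A.4). By symmetry,
$$f_k\lesssim f_j\qquad\text{for }j,k\in K,\ |j|\le|k|.\tag{A.7}$$

**A Poincaré inequality.** For $x=fu$, let $u_J$ be the average of $u$ over $J$. We claim that
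$$\|x-u_Jf\|^2\lesssim\mathcal D(x).\tag{A.8}$$

Given $k\in K\setminus J$, put $j_0=k$. Choose $j_1,\dots,j_r$ independently and uniformly from the successive tiles leading from that of $k$ to the origin, the last tile being $J$. For $k\in J$, take $j_0=k$, $r=1$ and $j_1$ uniform in $J$. Then $r\lesssim1$, consecutive sites are within distance $\ell$, and $f_{j_i}\gtrsim f_k$ by (A.4) and (A.7). Hence
$$f_k^2|u_k-u_J|^2\lesssim\sum_{i=1}^r\mathbf E\,f_{j_{i-1}}f_{j_i}|u_{j_{i-1}}-u_{j_i}|^2.$$
After summation over $k$, each pair of sites has total weight $\lesssim1/n$. For such a pair $(j,l)$ we have $S_{jl}v_jv_l\gtrsim f_jf_l/n$. Thus $y=x-u_Jf$ satisfies $\|\mathbf 1_Ky\|^2\lesssim\mathcal D(x)$.

Furthermore,
$$|u_J|^2\mathcal D(f)=|u_J|^2\,\eta\sum_jv_j\lesssim\eta\sum_{j\in J}v_j|u_j|^2\le\mathcal D(x),$$
so $\mathcal D(y)\lesssim\mathcal D(x)$. Now (A.8) follows from
$$\|y\|^2=\mathcal D(y)+\langle y,Fy\rangle\le\mathcal D(y)+\|y\|\big(\|\mathbf 1_Ky\|+\tfrac12\|y\|\big).$$
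Together with (A.4), this proves (iii).

**Invertibility.** Let $\|x\|=1$ and $\varepsilon=\|(1-UF)x\|$. Then
$$\varepsilon\ge1-\operatorname{Re}\langle x,UFx\rangle=\mathcal D(|x|)+\sum_{j,k}F_{jk}\big(|x_j||x_k|-\operatorname{Re}(\bar x_jU_jx_k)\big).$$
Every summand is nonnegative. On $J\times J$ we have $F_{jk}\gtrsim1/n$. Since $|1+U_j|\le1/2$, the brackets there sum to at least $\frac12(\sum_{j\in J}|x_j|)^2$.

It follows that $\mathcal D(|x|)\le\varepsilon$, and that the average of $|x|/f$ over $J$ is $\lesssim\sqrt{\varepsilon/n}$. As $\|f\|^2\lesssim n$, (A.8) gives $1\lesssim\sqrt\varepsilon$. This is the first bound in (ii).

Finally, let $\eta\ge1$ be arbitrary and let $(1-SM^2)d=r$. Then $(1-FU)(|M|d)=|M|r$, and $1-FU$ is unitarily equivalent to $1-UF$. Therefore
$$\|SM^2d\|_\infty\le n\|M\|_{\ell^2}\,\||M|d\|_{\ell^2}\lesssim n\|M\|_{\ell^2}^2\|r\|_\infty\lesssim\|r\|_\infty.$$
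This is the second bound in (ii). ∎

## B The infinite-volume operator

We prove Proposition 2.1 and Lemma 3.1. Condition (2.2) is not used. Any two of our resolvents $G,G'$ satisfy
$$G'(\zeta)-G(\zeta)=\big(1+(\zeta-z)G'(\zeta)\big)\big(G'(z)-G(z)\big)\big(1+(\zeta-z)G(\zeta)\big).\tag{B.1}$$
It is therefore enough to work at $z=i\eta$ with $\eta\ge n$.

**Adding one site.** Enumerate $\mathbb Z$ as $k_1,k_2,\ldots=0,1,-1,2,-2,\dots$, and let $I_m=\{k_1,\dots,k_m\}$. Put
$$\epsilon_k=|k-z|^{-1},\qquad\varphi_k=\operatorname{Re}(k-z)^{-1},\qquad\Sigma_k=\operatorname{diag}(S_{jk})_j,\qquad\mathcal C_m=\sum_{l>m}\varphi_{k_l}\Sigma_{k_l}.$$
The sequence $\varphi_k$ is odd, and $\sum_{k>0}|s(|k-j|)-s(|k+j|)|\le2|j|$ by telescoping. Hence the series converges entrywise, and
$$|(\mathcal C_{2L+1})_{jj}|\le2n|j|/L,\qquad L\ge1.\tag{B.2}$$
Let $G_m$ be the resolvent at $z$ of $H_{I_m}-\mathcal C_m$ on $I_m$, extended by zero, with $G_0=0$. Let $\tau$ be the first $m$ with $\|G_m\|_{\rm HS}>1$.

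Suppose that $m<\tau$, and put $k=k_{m+1}$ and $w=(h_{jk})_{j\in I_m}$. Let $\tilde G$ be the resolvent of $H_{I_m}-\mathcal C_{m+1}$. Then $\tilde G-G_m=-\varphi_k\tilde G\Sigma_kG_m$, so $\|\tilde G\|_{\rm HS}\le2$. The Schur complement formula gives
$$G_{m+1}-\tilde G=gZ,\qquad Z=(\tilde Gw-e_k)(\tilde G^*w-e_k)^*,\qquad g=(k-z+\chi)^{-1},$$
where $\chi=h_{kk}-(\mathcal C_{m+1})_{kk}-w^*\tilde Gw$ and $|g|\le1$.

Conditionally on $H_{I_m}$, the mean of $Z$ is $\bar Z=\tilde G\Sigma_k\tilde G+e_ke_k^*$. Therefore
$$G_{m+1}-G_m=\frac{e_ke_k^*}{k-z}+\frac{Z-\bar Z}{k-z}+r_m,\tag{B.3}$$
where
$$r_m=\Big(g-\frac1{k-z}\Big)Z+i\eta\epsilon_k^2\,\tilde G\Sigma_k\tilde G-\varphi_k^2\,\tilde G\Sigma_k\tilde G\Sigma_kG_m.$$

We estimate conditional $L^p$ norms, with constants depending on $p$ and on the constants in (H3). Burkholder's inequality in Hilbert space bounds $\|\tilde Gw\|$ and $\|\tilde G^*w\|$ by $C\sqrt n$. Hence $\|Z\|_{\rm HS}$ is bounded by $Cn$. Since $m\le2|k|$ and $|(\mathcal C_{m+1})_{kk}|\le3n$, the variable $\chi$ is bounded by $Cn\epsilon_k^{-1/2}$.

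Distinguishing whether or not $\epsilon_k|\chi|\le1/2$, we find
$$|g-(k-z)^{-1}|\le2\epsilon_k^2|\chi|+8(\epsilon_k|\chi|)^3.$$
Together with $\|\tilde G\|\le1/\eta$, this bounds $\|r_m\|_{\rm HS}$ in conditional $L^p$ by $Cn^4\epsilon_k^{3/2}$.

The first terms in (B.3) are mutually orthogonal, and the second are martingale differences. The inequalities of Burkholder and Doob give
$$\Big\|\sup_{m'\ge m}\|G_{m'\wedge\tau}-G_{m\wedge\tau}\|_{\rm HS}\Big\|_{L^p}\le Cn^4(m+\eta)^{-1/2}.\tag{B.4}$$
In particular $\mathbf P(\tau<\infty)\le(Cn^4\eta^{-1/2})^p$, and $G_m$ converges almost surely on $\{\tau=\infty\}$.

**Removing the correction.** Let $L'=\lfloor\sqrt L\rfloor$. On $\{\tau=\infty\}$, the resolvent identity and (B.2) give
$$\|G_{\Lambda_L}(z)-G_{2L+1}\|_{\rm HS}\le2n\|G_{2L+1}-G_{2L'+1}\|_{\rm HS}+2nL'/L.\tag{B.5}$$
The right-hand side tends to zero. Using (B.1) and letting $\eta\to\infty$, we see that almost surely $G_{\Lambda_L}(\zeta)$ has a Hilbert–Schmidt limit $G_\infty(\zeta)$ for all nonreal $\zeta$.

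**Self-adjointness.** The limit satisfies the resolvent identity and $G_\infty(\zeta)^*=G_\infty(\bar\zeta)$. It is thus the resolvent of a self-adjoint operator on a closed subspace, extended by zero. As $\eta\to\infty$, $-i\eta G_\infty(i\eta)$ converges strongly to the projection $\Pi$ onto this subspace.

Fix $n$ and $j$. When site $j$ is added, the $(j,j)$ entry is $(j-i\eta+\chi)^{-1}$, with $\chi$ bounded in probability as $\eta\to\infty$. At every later step $\|\tilde Ge_j\|=\|\tilde G^*e_j\|\le1/\eta$. In conditional $L^p$ we therefore have
$$Z_{jj}=O(\eta^{-2}),\qquad(r_m)_{jj}=O\big(\eta^{-2}(\epsilon_k^{3/2}+\eta\epsilon_k^2)\big).$$
The later increments of this entry, stopped at $\tau$, sum to $O(\eta^{-2})$ in $L^p$. Hence $-i\eta G_\infty(i\eta)_{jj}\to1$ in probability. It follows that $\Pi e_j=e_j$ almost surely for every $j$, and this defines $H$ on all of $\ell^2(\mathbb Z)$.

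**Shifted intervals.** For $|m|\le L^{0.7}$ and large $L$, the interval $\Lambda_L+m$ is obtained from $\Lambda_{L-|m|}$ by adding $2|m|$ sites $k$ with $|k|\ge L/2$. Add them one at a time, without a correction. As long as the Hilbert–Schmidt norm of the resolvent is at most $2$, the estimates above bound each increment $gZ$ in $L^p$ by $Cn^4/L$. The total stopped change is thus at most $Cn^4L^{-0.3}$ in $L^p$.

For fixed $m$, the resolvents $G_{\Lambda_L+m}$ therefore converge in probability to the same limit $G_\infty$. By (H1), this gives the shift covariance and completes the proof of Proposition 2.1.

For Lemma 3.1, take $\eta=n^9$ and $L=N$. Then $\tau=\infty$ w.h.p. By (B.4), (B.5), the bound for shifted intervals and Markov's inequality, w.h.p.
$$\|G_{\Lambda+m}(z)-G_\infty(z)\|_{\rm HS}\le n^6N^{-1/4}.$$
Passing to $|\zeta|\le n$ with $\operatorname{Im}\zeta\ge1$ by (B.1) costs a factor $Cn^{18}$. Since $N=\lfloor n^{150}\rfloor$, the resulting bound is less than $n^{-10}$. ∎
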